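# A Short Proof of Edge Differential Privacy for GCON

Claude

*Autonomous unpublished manuscript*

**Abstract.** GCON, due to Wei et al., trains a graph convolutional network by minimizing a randomly perturbed objective over features propagated with personalized PageRank. Its main theorem states that the released model satisfies edge differential privacy. The published proof expands differences of matrix powers and resolvents, and then analyzes the singular values of a perturbed Jacobian.

We prove the same theorem, with the same parameters, without either calculation. A coupling of two random walks shows that one edge moves the features by at most twice the expected length of the walk. A trace then reduces the comparison of Jacobians to the Lipschitz constant of a scalar function. The complete proof has one lemma and takes about a page.

## I. Introduction

A model trained on a graph can reveal which pairs of nodes are linked. Edge differential privacy (DP) [2] limits this leakage by requiring that no single edge change the distribution of the model by much. GCON [1] achieves edge DP by propagating node features without noise and then applying the objective perturbation method of Chaudhuri, Monteleoni, and Sarwate [3]. This paper concerns the proof of that guarantee, which is Theorem 1 of [1].

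**Challenges.** In ordinary objective perturbation, neighboring inputs differ in one training example. In GCON, one edge can move the features of every node. A proof must therefore bound the total movement independently of the graph. It must also compare the determinants of two Hessians whose difference may have full rank.

**Limitations of the existing proof.** For the first task, Wei et al. bound the column sums of matrix powers by an induction with several cases. They then treat infinite propagation by a resolvent identity, and finite propagation by a recursive expansion into rank-one terms. For the second task, they split the Hessian difference into three families of rank-one matrices and compute their singular values. These are recombined with a singular value inequality for sums and another for products, the latter derived from the Courant–Fischer theorem. To our knowledge, theirs is the only earlier proof.

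**Our contributions.** We replace both arguments.

Firstly, we read each aggregate feature as the expected feature at the end of a random walk. Walks on neighboring graphs can be kept together until one crosses the differing edge, so it suffices to count crossings. This handles finite and infinite propagation at once. It also explains the sensitivity formula of [1], which is exactly twice the expected walk length.

Secondly, we take a trace before estimating anything. The determinant ratio is controlled by the trace of one Hessian times the inverse of the other, and this trace is a sum of scalar functions of the individual features. The product rule for Lipschitz functions then bounds the Jacobian term in the same way as the noise term.

The outer framework is inherited. The density formula comes from [3], and the gradient estimate and the truncation to a ball come from [1]. We prove these steps as well, and assume no lemma of [1].

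Sections II–IV fix the notation, the privacy model, and the algorithm. Section V states the theorem and outlines the argument. Section VI discusses related work, and Section VII concludes. The full proofs are in the Appendix.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

### A. Propagation with PPR and APPR

Let $G$ be a simple undirected graph on $\{1,\dots,n\}$ with adjacency matrix $A$ and degrees $k_i$. Let $D$ be diagonal with $D_{ii}=k_i+1$, and put $\tilde A=D^{-1}(A+I)$. This is the transition matrix of the *walk on $G$*, which moves to a node chosen uniformly among the current node and its neighbors.

Fix a restart probability $\alpha\in(0,1]$. Personalized PageRank (PPR) and its $m$-step approximation (APPR) use the matrices

$$
R_\infty=\alpha\sum_{t\ge0}(1-\alpha)^t\tilde A^t,\qquad
R_m=\alpha\sum_{t=0}^{m-1}(1-\alpha)^t\tilde A^t+(1-\alpha)^m\tilde A^m, \tag{1}
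$$

with $R_0=I$. Since $\tilde A$ is stochastic, the series converges, and its sum is $R_\infty=\alpha(I-(1-\alpha)\tilde A)^{-1}$.

### B. Differential Privacy

**Definition 1.** Two graphs on the same nodes are *neighboring* if they differ in one edge. An algorithm $\mathcal A$ satisfies *$(\epsilon,\delta)$-edge DP* if, for all neighboring $G,G'$ and all measurable sets $\mathcal O$,

$$
\Pr[\mathcal A(G)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(G')\in\mathcal O]+\delta. \tag{2}
$$

## III. Problem Setting

The setting is that of [1]. Only the edges are private. The nodes, their features, the training labels, and the hyperparameters are the same on neighboring inputs. Graphs are undirected, as in the analysis of [1], which relies on the symmetry of $A$. There are $c$ classes, and each training node $i\le n_1$ has a label vector $(y_{i1},\dots,y_{ic})$.

The loss $\ell(x;y)$ is nonconstant, convex, and three times differentiable in $x$, and these three derivatives are bounded. Both losses used in [1], the multilabel soft margin loss and the pseudo-Huber loss, are of this kind.

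## IV. GCON

We restate the training procedure of [1].

**Algorithm 1.**

1. Encode the node features without using the edges, and normalize them. This gives $X\in\mathbb R^{n\times d_1}$, whose rows satisfy $\|x_i\|\le1$.

2. For given $m_1,\dots,m_s\in\{0,1,\dots,\infty\}$, compute $Z_{m_r}=R_{m_r}X$. Place these matrices side by side to form

$$
Z=\tfrac1s\,(Z_{m_1}\oplus\dots\oplus Z_{m_s})\in\mathbb R^{n\times d},\qquad d=sd_1. \tag{3}
$$

3. Draw independent vectors $b_1,\dots,b_c\in\mathbb R^d$. Each has a uniform direction and an independent length with density $\beta^dx^{d-1}e^{-\beta x}/(d-1)!$ on $x>0$.

4. With $z_i\in\mathbb R^d$ denoting row $i$ of $Z$, release the minimizer $\Theta_{priv}$, over $\Theta=(\theta_1,\dots,\theta_c)\in\mathbb R^{d\times c}$, of

$$
L_{priv}(\Theta)=\frac1{n_1}\sum_{i=1}^{n_1}\sum_{j=1}^c\ell(z_i^T\theta_j;y_{ij})+\frac{\Lambda+\Lambda'}2\|\Theta\|_F^2+\frac1{n_1}\sum_{j=1}^cb_j^T\theta_j. \tag{4}
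$$

## V. Analysis

The following is Theorem 1 of [1]. We prove it in Appendix B.

**Theorem 1.** *Let $\epsilon>0$ and $\delta,\omega\in(0,1)$. Algorithm 1 satisfies $(\epsilon,\delta)$-edge DP when*

$$
\Lambda'=\begin{cases}0,&\epsilon_\Lambda\le(1-\omega)\epsilon,\\[4pt]
\dfrac{c(2c_2+c_3c_\theta)\Psi}{n_1(1-\omega)\epsilon}-\Lambda,&\text{otherwise},\end{cases} \tag{5}
$$

$$
\beta=\frac{\max(\epsilon-\epsilon_\Lambda,\ \omega\epsilon)}{c(c_1+c_2c_\theta)\Psi}. \tag{6}
$$

*The remaining quantities are defined in the following order, where $\xi>0$ is arbitrary:*

$$
c_1=\sup|\ell'|,\qquad c_2=\sup|\ell''|,\qquad c_3=\sup|\ell'''|, \tag{7}
$$

$$
\Psi=\frac1s\sum_{r=1}^s\frac{2(1-\alpha)}{\alpha}\big[1-(1-\alpha)^{m_r}\big], \tag{8}
$$

$$
c_{sf}=\min\Big\{u>0:\int_0^u\frac{x^{d-1}e^{-x}}{(d-1)!}\,dx\ge1-\frac\delta c\Big\}, \tag{9}
$$

$$
\Lambda\leftarrow\max\Big(\Lambda,\ \frac{c\,c_2\Psi c_{sf}}{n_1\omega\epsilon}+\xi\Big), \tag{10}
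$$

$$
c_\theta=\frac{n_1\omega\epsilon c_1+c\,c_1\Psi c_{sf}}{n_1\omega\epsilon\Lambda-c\,c_2\Psi c_{sf}}, \tag{11}
$$

$$
\epsilon_\Lambda=cd\log\Big(1+\frac{(2c_2+c_3c_\theta)\Psi}{dn_1\Lambda}\Big). \tag{12}
$$

**Remark.** The number $\Psi$ is written $\Psi(Z)$ in [1]. If $\Psi=0$, we read $\beta=\infty$ as adding no noise. As in the proof in [1], the output is the exact minimizer of (4).

### A. Analysis Overview

The proof has two stages. Stage (i) shows that one edge moves the rows of $Z$ by at most $\Psi$ in total. Hence any sum $\sum_if_i(z_i)$ of $L$-Lipschitz functions moves by at most $L\Psi$.

Stage (ii) applies this fact twice. Each output column has density proportional to $e^{-\beta\|g\|}\det H$, where $g$ and $H$ are the gradient and Hessian of its objective without the linear noise term. Up to terms that do not depend on the graph, $g$ is a sum of the above form, and so is $\operatorname{tr}(MH)$ for any fixed matrix $M$. We take $M$ to be the inverse Hessian on the neighboring graph. This bounds the density ratio whenever all columns have norm at most $c_\theta$, and the remaining outputs have probability at most $\delta$.

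Table I lists what is replaced.

**Table I. Comparison of the two proofs**

| Step | Proof in [1] | This paper |
|---|---|---|
| Sensitivity | Column-sum induction, resolvent identity, and expansion of powers (Lemmas 1 and 2) | One count of edge crossings |
| Jacobian ratio | Rank-one decompositions and singular values of sums and products (Lemmas 7 and 11, Theorem 2) | One scalar Lipschitz bound |
| Density, noise ratio, tail | Lemmas 4, 5, and 8–10 | The same ideas, argued directly |

### B. Sensitivity of $Z$

**Lemma 1.** *Let $Z$ and $Z'$ be computed by (3) from the same $X$ on neighboring graphs. Then all their rows lie in the unit ball, and*

$$
\sum_{i=1}^n\|z_i-z_i'\|\le\Psi .
$$

The proof is in Appendix A. The idea is to start $D_{ii}$ walkers at each node $i$. This placement is stationary, so in each step the differing edge is crossed by two walkers on average, one in each direction. A crossing changes the feature that a walker finally reports by at most $2$. Every node that can reach the edge has at least two walkers, which cancels one factor of $2$. The total change is thus at most $2$ per step.

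## VI. Related Work

Objective perturbation and its change-of-variables analysis were developed in [3]. Later work treats Gaussian noise [4], sharper privacy accounting [5], [6], quadratic perturbations [7], and finite runs of gradient descent [8]. These analyses concern inputs that differ in one example. The extension to graph inputs, including every constant in Theorem 1, is due to Wei et al. [1]. They also use the AM–GM inequality, applied to singular values. Its trace form, used here, is a textbook fact.

Coupling is an established way to compare PageRank vectors. Ng, Zheng, and Jordan [9] use it to prove that PageRank is stable under link changes. Bahmani, Chowdhury, and Goel [10] count the sampled walks that an edge update affects. Zhang, Lofgren, and Goel [11] exploit reversibility for updates of undirected graphs. For the normalization $\tilde A$ used here, Chien, Pan, and Milenkovic [12] bound the effect of removals on propagated features by matrix calculations that rest on the stationarity of the degrees. Lemma 1 combines these known ideas to obtain the exact constant that GCON requires.

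## VII. Conclusion

The privacy of GCON follows from a count of edge crossings and two applications of the product rule, with no change to the algorithm or its parameters. The count uses the walk length only through its mean. The same proof therefore covers any propagation matrix $\mathbb E[\tilde A^T]$ for which the law of $T$ is public and has finite mean, with sensitivity bound $2\,\mathbb E[T]$.

## Appendix

### A. Proof of Lemma 1

By the triangle inequality over the $s$ blocks in (3), it suffices to treat $s=1$, where $Z=R_mX$.

Let $T\le m$ be a nonnegative random integer with $\Pr[T\ge t]=(1-\alpha)^t$ for all integers $1\le t\le m$. Then (1) says that $R_m=\mathbb E[\tilde A^T]$, and (8) says that $\Psi=2\,\mathbb E[T]$. Hence

$$
z_i=\mathbb E_i[x_{W_T}],
$$

where $W$ is a walk on $G$, independent of $T$, and the subscript $i$ indicates its starting node. In particular $\|z_i\|\le1$, and likewise $\|z_i'\|\le1$.

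By symmetry, assume that $G'$ is $G$ with the edge $e=\{u,v\}$ removed. All degrees below refer to $G$. Let $W'$ copy $W$ until $W$ first crosses $e$. At that step and afterwards, $W'$ instead takes fresh steps of the walk on $G'$. A step on $G$ that is conditioned not to cross $e$ is uniform over the moves allowed in $G'$. So copied steps and fresh steps both have the correct law, and $W'$ is a walk on $G'$, independent of $T$.

Let $N$ be the number of times $W$ crosses $e$ in its first $T$ steps. Since $W_T=W_T'$ when $N=0$,

$$
\|z_i-z_i'\|\le\mathbb E_i\|x_{W_T}-x_{W_T'}\|\le2\,\mathbb E_i[N]\le D_{ii}\,\mathbb E_i[N]. \tag{13}
$$

The last inequality holds because either $D_{ii}\ge2$, or $i$ is isolated in $G$ and $N=0$.

As $A$ is symmetric, $\sum_iD_{ii}\tilde A_{iw}=D_{ww}$ for every node $w$, and so the same identity holds for every power of $\tilde A$. Summing (13) over $i$ gives

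$$
\sum_i\|z_i-z_i'\|\le\sum_{t\ge1}\Pr[T\ge t]\sum_iD_{ii}\left(\frac{(\tilde A^{t-1})_{iu}}{D_{uu}}+\frac{(\tilde A^{t-1})_{iv}}{D_{vv}}\right)=2\,\mathbb E[T]=\Psi.\qquad\blacksquare
$$

### B. Proof of Theorem 1

Fix neighboring graphs $G,G'$, in either order. The encoder does not see the edges, so we may condition on its randomness. If $\Psi=0$, then $Z=Z'$ and the two outputs agree. Assume $\Psi>0$. Then $\Lambda>0$ and $c_\theta>0$ by (10).

**Parameters.** Put

$$
K=2c_2+c_3c_\theta,\qquad\lambda=n_1(\Lambda+\Lambda'),\qquad\epsilon_1=\min(\epsilon_\Lambda,(1-\omega)\epsilon).
$$

We first check that $\Lambda'\ge0$ and that

$$
cd\log\Big(1+\frac{K\Psi}{d\lambda}\Big)\le\epsilon_1,\qquad
c\beta(c_1+c_2c_\theta)\Psi=\epsilon-\epsilon_1,\qquad
\beta n_1(\Lambda c_\theta-c_1)\ge c_{sf}. \tag{14}
$$

In the first case of (5), $\Lambda'=0$ and the first relation is (12). In the second case, $cK\Psi/\lambda=\epsilon_1$, so the first relation follows from $\log(1+x)\le x$. The same inequality gives $cK\Psi/\lambda<\epsilon_\Lambda\le cK\Psi/(n_1\Lambda)$, so $\Lambda'>0$.

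The second relation is (6). For the third, rearrange (11) as

$$
n_1\omega\epsilon(\Lambda c_\theta-c_1)=c(c_1+c_2c_\theta)\Psi c_{sf},
$$

multiply by $\beta$, and use the second relation with $\epsilon-\epsilon_1\ge\omega\epsilon$.

**Density.** The objective (4) separates over the columns, so the output columns are independent. Fix $j$ and write $\ell_i=\ell(\,\cdot\,;y_{ij})$. Column $j$ minimizes $F(\theta)+b_j^T\theta$, where $F(\theta)=\sum_{i\le n_1}\ell_i(z_i^T\theta)+\frac\lambda2\|\theta\|^2$. The gradient and Hessian of $F$ are

$$
g(\theta)=\lambda\theta+\sum_{i\le n_1}\ell_i'(z_i^T\theta)\,z_i,\qquad
H(\theta)=\lambda I+\sum_{i\le n_1}\ell_i''(z_i^T\theta)\,z_iz_i^T\succeq\lambda I. \tag{15}
$$

By strong convexity, every $b_j$ gives exactly one minimizer, characterized by $g(\theta)=-b_j$. Thus $g$ is a continuously differentiable bijection of $\mathbb R^d$ with positive definite Jacobian $H$. By polar coordinates, $b_j$ has density $\kappa e^{-\beta\|b\|}$, where $\kappa$ depends only on $d$ and $\beta$. By a change of variables, column $j$ has density

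$$
p_j(\theta)=\kappa\,e^{-\beta\|g(\theta)\|}\det H(\theta). \tag{16}
$$

Let $g'$, $H'$, and $p_j'$ denote the corresponding objects for $G'$.

**Case (i): all columns have norm at most $c_\theta$.** Fix $\theta$ with $\|\theta\|\le c_\theta$, evaluate $g,g',H,H'$ at $\theta$, and set $M=(H')^{-1}$. Then $0\prec M\preceq I/\lambda$. With $\theta$ and $M$ held fixed, the following bounds hold on the ball $\|z\|\le1$.

| Function of $z$ | Bound on its norm | Lipschitz constant |
|---|---|---|
| $\ell_i'(z^T\theta)$ | $c_1$ | $c_2c_\theta$ |
| $z$ | $1$ | $1$ |
| $\ell_i''(z^T\theta)$ | $c_2$ | $c_3c_\theta$ |
| $z^TMz$ | $1/\lambda$ | $2/\lambda$ |

By the product rule, $\ell_i'(z^T\theta)\,z$ is $(c_1+c_2c_\theta)$-Lipschitz, and $\varphi_i(z)=\ell_i''(z^T\theta)\,z^TMz$ is $(K/\lambda)$-Lipschitz. Lemma 1 and (15) therefore give

$$
\|g-g'\|\le(c_1+c_2c_\theta)\Psi,\qquad
\operatorname{tr}\big(M(H-H')\big)=\sum_{i\le n_1}\big(\varphi_i(z_i)-\varphi_i(z_i')\big)\le\frac{K\Psi}\lambda .
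$$

The matrix $MH$ is similar to $M^{1/2}HM^{1/2}$, so its eigenvalues are positive. Applying AM–GM to them, and using $\operatorname{tr}(MH')=d$, we get

$$
\frac{\det H}{\det H'}=\det(MH)\le\Big(\frac{\operatorname{tr}(MH)}d\Big)^d\le\Big(1+\frac{K\Psi}{d\lambda}\Big)^d.
$$

Now (16) and (14) yield

$$
\log\frac{p_j(\theta)}{p_j'(\theta)}\le\beta(c_1+c_2c_\theta)\Psi+d\log\Big(1+\frac{K\Psi}{d\lambda}\Big)\le\frac\epsilon c.
$$

Multiplying over the $c$ columns, the ratio of the joint densities is at most $e^\epsilon$ on the set $\Omega=\{\Theta:\max_j\|\theta_j\|\le c_\theta\}$.

**Case (ii): some column has norm above $c_\theta$.** If an output column satisfies $\|\theta_j\|>c_\theta$, then (15) and (14) give

$$
\beta\|b_j\|=\beta\|g(\theta_j)\|\ge\beta(\lambda\|\theta_j\|-n_1c_1)>\beta n_1(\Lambda c_\theta-c_1)\ge c_{sf}.
$$

The variable $\beta\|b_j\|$ has density $x^{d-1}e^{-x}/(d-1)!$, so by (9) this event has probability at most $\delta/c$. A union bound over $j$ gives $\Pr[\mathcal A(G)\notin\Omega]\le\delta$, where $\mathcal A$ denotes Algorithm 1.

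Combining the two cases, every measurable set $\mathcal O$ satisfies

$$
\Pr[\mathcal A(G)\in\mathcal O]\le\Pr[\mathcal A(G)\in\mathcal O\cap\Omega]+\delta\le e^\epsilon\Pr[\mathcal A(G')\in\mathcal O]+\delta.\qquad\blacksquare
$$
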